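# Minimax functional linear regression via pooled canonical components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine minimax rates for regressing one Gaussian process on another when regularity is expressed through their canonical decomposition. There are infinitely many canonical components, the canonical correlations decay polynomially without gap conditions, and the weight functions need not be aligned with the unknown eigenfunctions. The optimal prediction rate has four regimes. It is attained adaptively by regressing on canonical variates pooled from several resolutions. In three of the regimes, principal component regression and every other linear estimator lose a power of the sample size, as does canonical regression at a single resolution. Matching bounds are also obtained for the regression parameter function.

**Keywords:** canonical components; functional linear model; linear estimator; minimax rate; principal components.

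## 1. Introduction

When both the predictor and the response of a regression are random functions, the standard model for centered processes is
$$Y(t)=\int_{T_1}X(s)\beta(s,t)\,ds+\varepsilon(t),\qquad t\in T_2. \tag{1.1}$$
Fitting it requires a reduction of dimension. The usual choice is functional principal component regression (FPR), which keeps the leading eigenfunctions of $X$ regardless of their relevance to $Y$ (Yao, Müller and Wang (2005)). He, Müller, Wang and Yang (2010) proposed to use instead the expansion
$$\beta(s,t)=\sum_{m\ge1}\rho_m\,u_m(s)\,R_{YY}v_m(t), \tag{1.2}$$
where $\rho_m$ are the canonical correlations, $u_m,v_m$ are the weight functions and $R_{YY}$ is the covariance operator of $Y$. Their estimator reduced the prediction error of FPR by about a fifth in a mortality study. They gave no rates, and it was left open whether canonical components have an intrinsic advantage.

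Later theory points the other way. FPR is minimax over the customary smoothness classes, for scalar responses (Hall and Horowitz (2007)) and for functional ones (Crambes and Mas (2013); Imaizumi and Kato (2018)). When smoothness is measured by a known reproducing kernel, penalized least squares is optimal (Cai and Yuan (2012); Lian (2015); Sun *et al.* (2018)). Jin *et al.* (2023) attain optimal rates by varying the penalty across response frequencies. For fixed bases and tuning parameters, all these estimators are linear in the responses. Otto and Winter (2025) obtain root-$n$ rates by assuming a finite-dimensional factor structure.

We show that canonical components do have an advantage, and we determine its size. Suppose that $\rho_m^2$ is of order $m^{-\gamma}$ and that $\sum_{j\ge m}\|R_{YY}v_j\|^2$ is at most of order $m^{-b}$. Suppose also that the first $m$ weight functions are resolved by about $m^p$ eigenfunctions of $X$ and $m^q$ eigenfunctions of $Y$. Under the conditions of Section 2, the minimax rate of prediction is
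$$n^{-r/(r+\kappa)},\qquad r=\gamma+b,\qquad \kappa=\min\Big\{p,\ \max\Big(1,\ p-b,\ \frac{p+q}{2}-b\Big)\Big\}. \tag{1.3}$$
The best rate of a linear estimator is $n^{-r/(r+p)}$. Hence FPR is optimal exactly when $p=1$ or $q\ge p+2b$.

A single canonical analysis of principal component scores, as in He *et al.* (2010), does not realize this gain. The late components need many scores, and using that many spoils the estimates of the early ones. We therefore run canonical analyses at several resolutions and regress on all the resulting variates together.

Regression on canonical variates goes back to Anderson (1951); see also Breiman and Friedman (1997). Our Lemma 6.2 is closest to the finite-dimensional results of Cai and Zhang (2018), who found its two main stochastic terms for finite rank, and of Ma and Li (2020), who allow further correlations below a gap. The use of several resolutions is akin to Jin *et al.* (2023), although here the directions are learned from the data. The separation of linear from nonlinear estimators uses convexity, as in Donoho and Johnstone (1998).

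Section 2 defines the parameter classes and Section 3 states the main results. The estimator is constructed in Section 4, and Section 5 gives an example. Section 6 contains auxiliary results, and Section 7 the proofs.

## 2. Canonical components and parameter classes

Let $(X,Y)$ be a centered Gaussian element of $L_2(T_1)\times L_2(T_2)$. The eigenvalues and eigenfunctions of its covariance operators $R_{XX}$ and $R_{YY}$ are $(\lambda_{Xj},\theta_j)$ and $(\lambda_{Yj},\varphi_j)$, in decreasing order of the eigenvalues. We write $\xi_j$ and $\zeta_j$ for the principal component scores, standardized to unit variance.

Let $H_X$ and $H_Y$ be the closed spans of the $\xi_j$ and of the $\zeta_j$ under the norm $\|U\|_2=(EU^2)^{1/2}$. Let $\Pi_k$ and $\Pi'_k$ be the projections onto the first $k$ scores. The correlation operator $R:H_Y\to H_X$ is $RV=E(V\mid X)$. We assume that it has a canonical decomposition
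$$RV=\sum_{m\ge1}\rho_m\,E(VV_m)\,U_m,$$
with orthonormal canonical variates $U_m\in H_X$ and $V_m\in H_Y$. The $\rho_m$ need not be listed monotonically. With the loadings $g_m=E(V_mY)$,
$$Y^*:=E(Y\mid X)=\sum_{m\ge1}\rho_mU_mg_m .$$
If the weight functions exist, then $U_m=\langle u_m,X\rangle$ and $g_m=R_{YY}v_m$, as in (1.2).

Fix exponents $\alpha,\alpha'>1$, $\gamma,b,a>0$ and $p,q\ge1$, and a constant $A$.

**Condition (A1).** For all $j$, $A^{-1}\le j^{\alpha}\lambda_{Xj}\le A$ and $A^{-1}\le j^{\alpha'}\lambda_{Yj}\le A$.

**Condition (A2).** For all $m$, $A^{-1}\le m^{\gamma}\rho_m^2\le A$ and $\sum_{j\ge m}\|g_j\|^2\le Am^{-b}$.

**Condition (A3).** For all $m,k\ge1$ and all unit vectors $U\in\operatorname{span}(U_1,\dots,U_m)$ and $V\in\operatorname{span}(V_1,\dots,V_m)$,
$$\|U-\Pi_kU\|_2^2\le A(m^p/k)^a,\qquad \|V-\Pi_k'V\|_2^2\le A(m^q/k)^a .$$

Let $\mathcal P$ be the class of Gaussian laws satisfying (A1)–(A3). The eigenfunctions vary over this class. Condition (A2) controls the two factors in the truncation error $\sum_{j>m}\rho_j^2\|g_j\|^2$ of He *et al.* (2010, Theorem 3.4), which is therefore $O(m^{-r})$. In (A3), $p=1$ means that the canonical variates of $X$ are aligned with its principal components. Larger $p$ permits them to spread over more components.

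With $r$ and $\kappa$ as in (1.3), we assume throughout that
$$b\le q\alpha'-1,\qquad a>r/\kappa,\qquad q\notin[\,p+2\gamma,\ p+2b\,), \tag{2.1}$$
and that $A$ is sufficiently large in terms of the exponents.

The first restriction ensures that $\mathcal P$ is nonempty. The second says that $n^{-a/(a+1)}$, the usual rate for a single weight function, is faster than (1.3). The third holds automatically if $\gamma\ge b$ or $q\le p$. It is used only in the upper bounds, to keep the number of response scores below $n$. We do not determine the rate in the excluded interval.

## 3. Minimax rates for canonical regression

We observe $4n$ independent copies of $(X,Y)$. The prediction loss of an estimator $\tilde\beta$ is
$$\mathcal E(\tilde\beta)=E\Big\|\int_{T_1}X(s)\tilde\beta(s,\cdot)\,ds-Y^*\Big\|^2,$$
where the expectation is over a new observation only. Put $\psi_n=n^{-r/(r+\kappa)}$. All $O_P$ statements are uniform over $\mathcal P$. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the exponents and $A$.

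**Theorem 3.1 (Prediction).** *The estimator $\hat\beta$ of Section 4, which uses neither the exponents nor $A$, satisfies $\mathcal E(\hat\beta)=O_P(\psi_n)$. Conversely, for large $n$, every estimator $\tilde\beta$ satisfies*
$$\sup_{P\in\mathcal P}P\{\mathcal E(\tilde\beta)\ge c\psi_n\}\ge1/2 .$$

The exponent can be read as follows. Fitting $M$ canonical components leaves a bias $M^{-r}$ and costs $M^\kappa/n$.

| $\kappa$ | Dominant cost |
|---|---|
| $1$ | Estimating the $M$ loadings |
| $p-b$ | Finding the predictor variates among $M^p$ scores, weighted by the loading variance $M^{-b}$ |
| $(p+q)/2-b$ | Finding them when the response variates lie among $M^q\gg M^p$ scores |
| $p$ | Regressing on all $M^p$ predictor scores |

**Theorem 3.2 (Regression parameter function).** *Assume $r>p\alpha$. Every law in $\mathcal P$ then satisfies (1.1) with a unique square-integrable $\beta$ in the closed span of the $\theta_j\otimes\varphi_k$. For suitable nonrandom tuning parameters, the estimator of Section 4.2 satisfies*
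$$\|\hat\beta_{L,J,K}-\beta\|^2=O_P\big(n^{-(r-p\alpha)/(r+\kappa)}\big).$$
*No estimator has a faster rate, in the sense of Theorem 3.1.*

We compare these rates with those of two families of estimators.

An estimator is *linear* if, for fixed predictor curves, it is a linear function of the response curves.

An estimator has a *single resolution* if, for a nonrandom $L=L_n$, it uses the predictors only through $(\xi_1,\dots,\xi_L)$, and its fitted predictor is a linear function of these scores that is unchanged when they are orthogonally transformed. This covers canonical regression in the true eigenbasis, with any number of response scores and any truncation or shrinkage based on the sample canonical correlations.

**Theorem 3.3 (Linear and single-resolution estimators).** *For large $n$, every estimator $\tilde\beta$ in either family satisfies*
$$\sup_{P\in\mathcal P}P\{\mathcal E(\tilde\beta)\ge cn^{-r/(r+p)}\}\ge1/4 .$$
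*If $r>p\alpha$, linear estimators obey the same bound for $\|\tilde\beta-\beta\|^2$ with rate $n^{-(r-p\alpha)/(r+p)}$. FPR attains both rates. In particular, FPR is minimax over $\mathcal P$ if and only if $p=1$ or $q\ge p+2b$.*

The difference can be large. If $p=q=b+1$ grows with $\gamma$ fixed, the optimal prediction exponent tends to $1$, whereas the linear one tends to $1/2$.

The laws used for the lower bounds have all canonical correlations below $1/2$. When $\gamma>p\alpha+1$, they also satisfy $\sum_m\rho_m^2\|u_m\|^2<\infty$, which is Condition (C2) of He *et al.* (2010).

## 4. Estimation procedures

### 4.1. Preliminaries

Split the data into four samples of size $n$. From the first, compute the eigenfunctions $\hat\theta_j$ and $\hat\varphi_j$ of the empirical second moment operators.

For $k\le L\le J$, apply ordinary canonical analysis, without centering, to the scores $(\langle\hat\theta_j,X\rangle)_{j\le L}$ and $(\langle\hat\varphi_j,Y\rangle)_{j\le J}$ in the second sample. Let $\mathcal U(L,J,k)$ be the span of the first $k$ predictor variates. These variates are linear functionals of a new observation $X$, so we regard $\mathcal U(L,J,k)$ as a subspace of $H_X$.

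### 4.2. Pooled canonical regression

Let $L,J,K\le n/\log n$ be powers of two, with $L\le J$.

(i) For all integers $l,l'\ge0$ with $1\le L2^{-l}\le J2^{-l'}$, compute
$$\mathcal U\Big(L2^{-l},\ J2^{-l'},\ \min\big\{L2^{-l},\lfloor K/(1+l+l')^3\rfloor\big\}\Big).$$

(ii) Let $\mathcal W$ be the sum of these spaces. Its dimension is at most $K\sum_{i\ge1}i^{-2}\le2K$.

(iii) In the third sample, regress $Y$ on a basis $\langle w_i,X\rangle$ of $\mathcal W$ by least squares. If $\hat h_i$ are the coefficient functions, put $\hat\beta_{L,J,K}(s,t)=\sum_iw_i(s)\hat h_i(t)$.

The estimator $\hat\beta$ is the $\hat\beta_{L,J,K}$ with the smallest squared prediction error in the fourth sample.

### 4.3. Principal component regression

For $L=J=K$, the space $\mathcal W$ is spanned by the first $L$ estimated scores of $X$. Thus $\hat\beta_{L,L,L}$ is the split-sample form of FPR, and it is among the candidates.

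## 5. Application to a predictor on a two-dimensional domain

Values $p>1$ arise when the predictor has a domain of higher dimension than the response. Let $X$ be a real stationary Gaussian field on the two-dimensional torus, with Fourier coefficients $X_{kl}$ of variance $(1+k^2+l^2)^{-3/2}$. Let
$$Y(t)=\sum_{k\ne0}|k|^{-5/2}\Big(\sum_{|l|\le|k|}X_{kl}\Big)e^{2\pi ikt}+\varepsilon(t),$$
where $\varepsilon$ is an independent stationary Gaussian process with Fourier variances $(1+|k|)^{-2}$. The response is a noisy, filtered reading of the field along a line.

At frequency $k$, the signal variance is of order $|k|^{-7}$ and the noise variance of order $k^{-2}$. The corresponding predictor variates involve the first $O(k^2)$ eigenfunctions of $X$. Hence the conditions hold with
$$\alpha=3/2,\quad\alpha'=2,\quad\gamma=5,\quad b=1,\quad p=2,\quad q=1,$$
and any $a$. Theorem 3.1 gives the rate $n^{-6/7}$.

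By (7.1) below, regression on the first $L\le n/2$ true principal components has risk of order $L^{-3}+L/n$. It therefore achieves only $n^{-3/4}$ for this fixed pair of processes.

## 6. Additional results

Let $Q_N$ be the projection in $L_2(T_1)$ onto $\hat\theta_1,\dots,\hat\theta_N$. Let $\hat\Pi_N$ and $\hat\Pi_N'$ be the projections in $H_X$ and $H_Y$ onto the first $N$ estimated scores. For $M$ a power of two, $S_M$ and $S_M'$ project onto the spans of the $U_m$ and of the $V_m$ with $M\le m<2M$.

Operators on $H_X$ act on $Y^*$ coordinatewise, and $\|W\|_2^2=E\|W\|^2$ for a random function $W$. Both lemmas below concern laws in $\mathcal P$ and large $n$.

The first lemma shows that estimating the eigenfunctions preserves approximation rates. Relative perturbation arguments of a similar kind appear in Reiß and Wahl (2020).

**Lemma 6.1.** *Let $C\le N\le n/\log n$. With probability at least $1-e^{-N}$, the following hold.*

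(a) *If $Q_Nu=u$, then $\|\langle u,X\rangle\|_2\gtrsim N^{-\alpha/2}\|u\|$. If $Q_Nu=0$, then $\|\langle u,X\rangle\|_2\lesssim N^{-\alpha/2}\|u\|$.*

(b) *For $M^p\le N$,*
$$\begin{aligned}\|(I-\hat\Pi_N)S_M\|&\lesssim(M^p/N)^{a/2}+(M^p/n)^{1/2},\\ \|(I-\hat\Pi_N)R\|&\lesssim N^{-\gamma/(2p)}+n^{-1/2},\\ \|(I-\hat\Pi_N)Y^*\|_2&\lesssim N^{-r/(2p)}+n^{-1/2}.\end{aligned}$$

(c) *If $r>p\alpha$, then $\|(I-Q_N)\beta\|\lesssim N^{\alpha/2}(N^{-r/(2p)}+n^{-1/2})$, where $Q_N$ acts on the first argument.*

*If $q\ge p$, the first two bounds in (b) also hold, with the same probability, for $(\hat\Pi'_N,S'_M,R^*,q)$ in place of $(\hat\Pi_N,S_M,R,p)$.*

The second lemma is the main step. It asks only that a group of variates be nearly contained in a somewhat larger estimated space, so no gaps between adjacent correlations are needed.

**Lemma 6.2.** *There is a constant $C_0$ with the following property. Suppose that $q\ge p$, $M^\gamma\le n$, $M^p\le L$, $M^q\le J$, $C\le L\le J\le n/\log n$ and $\min(L,C_0M)\le k\le L$. With probability at least $1-Ce^{-L}$, the projection $\Pi_{\mathcal U}$ onto $\mathcal U(L,J,k)$ satisfies*
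$$\|(I-\Pi_{\mathcal U})S_M\|^2\lesssim\Big(\frac{M^p}{L}\Big)^a+\Big(\frac{M^q}{J}\Big)^a+\frac{M^q}{n}+\frac{M^\gamma L}{n}+\frac{M^{2\gamma}LJ}{n^2}.$$

The last result needs none of (A1)–(A3). By Section 4.3, it shows that $\hat\beta$ is never much worse than FPR.

**Proposition 6.3.** *For every Gaussian pair whose covariance operators have infinite rank, with probability at least $1-C/\log n$,*
$$\mathcal E(\hat\beta)\le8\min_{L,J,K}\mathcal E(\hat\beta_{L,J,K})+24\,E\|Y\|^2\,(\log n)^4/n .$$
*Here $C$ is an absolute constant.*

## 7. Proofs

We use three standard facts.

**(F1)** Let $\hat\Gamma$ be the empirical second moment operator of $m$ independent centered Gaussian vectors in a separable Hilbert space, with covariance $\Gamma$. If $\|\Gamma\|\le1$, $\operatorname{tr}\Gamma\lesssim N$ and $1\le N\le m$, then $\|\hat\Gamma-\Gamma\|\lesssim(N/m)^{1/2}$ with probability at least $1-e^{-N}$ (Koltchinskii and Lounici (2017)).

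**(F2)** Least squares on a fixed subspace $\mathcal W\subset H_X$ of dimension $D\le n-2$, from $n$ observations, has expected loss
$$\|(I-\Pi_{\mathcal W})Y^*\|_2^2+\frac{D}{n-D-1}\,\|Y-\Pi_{\mathcal W}Y^*\|_2^2. \tag{7.1}$$
This follows from the independence of residual and regressors and the mean of an inverse Wishart matrix.

**(F3)** Let $P_\omega$, $\omega\in\{-1,1\}^D$, $D\ge32$, be laws with Kullback–Leibler divergence at most $D/32$ from a common law. For any estimator of $\omega$, there is an $\omega$ under which more than $D/4$ signs are wrong with probability at least $1/2$. Indeed, a Hamming ball of radius $D/4$ has uniform measure at most $e^{-D/8}$. Fano's inequality then bounds the average probability of the complementary event by $(D/32+\log2)/(D/8)<1/2$.

**Proof of Lemma 6.1.** We begin with the true eigenfunctions. By (A2) and (A3),
$$\|S_MR\|\lesssim M^{-\gamma/2},\qquad\|S_MY^*\|_2\lesssim M^{-r/2},\qquad\|(I-\Pi_k)S_M\|\lesssim\min\{1,(M^p/k)^{a/2}\}. \tag{7.2}$$
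Since $pa>r>\gamma$, summing over dyadic $M$ gives
$$\|(I-\Pi_k)R\|\lesssim k^{-\gamma/(2p)},\qquad\|(I-\Pi_k)Y^*\|_2\lesssim k^{-r/(2p)}. \tag{7.3}$$

Write $\Sigma=R_{XX}$, let $\hat\Sigma$ be its empirical version, and put $\mu=\lambda_{XN}$. By (A1), $\operatorname{tr}\Sigma(\Sigma+\mu)^{-1}\lesssim N$. Applying (F1) to $(\Sigma+\mu)^{-1/2}X$, we have with the stated probability
$$-\delta(\Sigma+\mu)\le\hat\Sigma-\Sigma\le\delta(\Sigma+\mu),\qquad\delta=C(N/n)^{1/2}\le1/8 .$$
The $N$th eigenvalue of $\hat\Sigma$ then lies in $[3\mu/4,5\mu/4]$. Consequently $\langle u,\Sigma u\rangle\ge\mu\|u\|^2/2$ if $Q_Nu=u$, and $\langle u,(\Sigma+\mu)u\rangle\le3\mu\|u\|^2$ if $Q_Nu=0$. This proves (a).

Choose $c_0$ so that $\lambda_{Xk}\ge3\mu$ for $k\le c_0N$. On $\operatorname{span}(\theta_1,\dots,\theta_k)$, the operator $T_k=(I-Q_N)\Sigma^{-1/2}$ satisfies
$$T_k=\hat\Sigma(I-Q_N)T_k\Sigma^{-1}-(I-Q_N)(\hat\Sigma-\Sigma)\Sigma^{-3/2}.$$
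Thus $\|T_k\|\le\frac5{12}\|T_k\|+\delta\sqrt{6\mu}/\lambda_{Xk}$. Together with (a), this gives
$$\|T_k\|\lesssim N^{\alpha/2}e_k,\qquad\|(I-\hat\Pi_N)\Pi_k\|\lesssim e_k,\qquad e_k=(k/N)^{\alpha-1/2}(k/n)^{1/2}. \tag{7.4}$$

Let $W$ be one of $S_M$, $R$ and $Y^*$, with the norm used in (b). Let $(k_0,h)$ be, respectively, $(M^p,a/2)$, $(1,\gamma/(2p))$ and $(1,r/(2p))$. Split $W$ into shells $(\Pi_k-\Pi_{k/2})W$ over dyadic $k$, with $\Pi_{1/2}=0$. By (7.2) and (7.3), the shell of index $k$ has norm $\lesssim\min\{1,(k_0/k)^h\}$.

The shells with $k>c_0N$ contribute $\lesssim(k_0/N)^h$ to the norm of $(I-\hat\Pi_N)W$. By (7.4), the others contribute at most a constant times
$$\sum_{k\le c_0N}e_k\min\{1,(k_0/k)^h\}\lesssim\max_{1\le x\le N}(x/n)^{1/2}\min\{1,(k_0/x)^h\}.$$
The maximum is attained at $k_0$ or $N$, which proves (b).

Finally, let $r>p\alpha$ and $\beta=\sum_j\lambda_{Xj}^{-1/2}\theta_j\otimes E(\xi_jY)$. By (7.3), its shell of index $k$ has $L_2$ norm $\lesssim k^{\alpha/2-r/(2p)}$. Hence $\beta$ is square-integrable and satisfies (1.1). Using this bound for $k>c_0N$, and the bound on $T_k$ for the other shells, gives (c). ∎

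**Proof of Lemma 6.2.** Condition on the first sample, in the events of Lemma 6.1 for $X$ at $L$ and for $Y$ at $J$. Abbreviate $\hat\Pi=\hat\Pi_L$, $\hat\Pi'=\hat\Pi'_J$, $S=S_M$ and $S'=S'_M$. Put
$$\varrho=M^{-\gamma/2},\quad\delta=(L/n)^{1/2},\quad\chi=(LJ)^{1/2}/n,\quad\eta=\|(I-\hat\Pi)S\|+\|(I-\hat\Pi')S'\|.$$
By Lemma 6.1(b), it suffices to prove
$$\|(I-\Pi_{\mathcal U})S\|\lesssim\eta+\delta/\varrho+\chi/\varrho^2. \tag{7.5}$$
This is immediate if $k=L$, or if $\chi>c_1\varrho^2$ for a fixed small $c_1$. So assume $C_0M\le k<L$ and $\chi\le c_1\varrho^2$. Lemma 6.1(b) also gives
$$\|(I-\hat\Pi)R\|+\|R(I-\hat\Pi')\|\lesssim\varrho. \tag{7.6}$$

*Step 1: the sample canonical operator.* Let $B=RR^*$, $R_0=\hat\Pi R\hat\Pi'$ and $B_0=R_0R_0^*$. In orthonormal coordinates for the two score spaces, $R_0=B_0^{1/2}O$, where $O$ is $L\times J$ with orthonormal rows. The second sample consists of an $n\times J$ standard Gaussian response matrix $\mathbf Z$ and the predictor matrix
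$$\mathbf X=\mathbf WB_0^{1/2}+\mathbf G(I-B_0)^{1/2},\qquad\mathbf W=\mathbf ZO^\top,$$
where $\mathbf G$ is standard Gaussian and independent of $\mathbf Z$.

Let $\mathbf P$ project onto the columns of $\mathbf Z$, and put
$$t=J/n,\qquad\mathbf H=\frac{\mathbf P-tI}{1-t},\qquad\hat C=\frac{\mathbf X^\top\mathbf X}{n},\qquad\hat B=\hat C^{-1/2}\,\frac{\mathbf X^\top\mathbf H\mathbf X}{n}\,\hat C^{-1/2}.$$
The squared sample canonical correlations are the eigenvalues of $(1-t)\hat B+tI$. If $\Lambda$ projects onto the top $k$ eigenvectors of $\hat B$, then $\mathcal U=\hat C^{-1/2}\operatorname{ran}\Lambda$.

By (F1), with probability at least $1-Ce^{-L}$, the matrices $\mathbf W^\top\mathbf W/n-I$, $\mathbf W^\top\mathbf G/n$ and $\hat C^{-1/2}-I$ have norm $\lesssim\delta$, and
$$(1-t)\|\mathbf G^\top\mathbf H\mathbf G\|\le\|\mathbf G^\top\mathbf P\mathbf G-JI\|+t\|\mathbf G^\top\mathbf G-nI\|\lesssim(LJ)^{1/2}.$$
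Expand $\hat B$, using $\mathbf H\mathbf W=\mathbf W$ and $\delta^2\le\chi$. This yields
$$\hat B-B_0=B_0^{1/2}F+F^*B_0^{1/2}+F',\qquad\|F\|\lesssim\delta,\quad\|F'\|\lesssim\chi. \tag{7.7}$$
In particular,
$$\tfrac12B_0-C\chi I\le\hat B\le\tfrac32B_0+C\chi I. \tag{7.8}$$
Extend $\hat B$, $\Lambda$, $F$ and $F'$ by zero to $H_X$.

*Step 2: the discarded part.* Let $\rho_-=\min_{M\le m<2M}\rho_m\asymp\varrho$. The $(k+1)$st eigenvalue of $B_0$ is at most $\sup_{m>k}\rho_m^2\le Ak^{-\gamma}$. For $C_0$ large and $c_1$ small, (7.8) therefore gives
$$\|(I-\Lambda)\hat B\|\le\rho_-^2/2,\qquad\|(I-\Lambda)R_0\|=\|(I-\Lambda)B_0^{1/2}\|\lesssim\varrho. \tag{7.9}$$
By (7.6), $\|B_0^{1/2}S\|\le\|R^*\hat\Pi S\|\lesssim\varrho$. Hence (7.7) implies
$$\|(I-\Lambda)(\hat B-B_0)S\|\lesssim\varrho\delta+\chi .$$
Next,
$$(B-B_0)S=(I-\hat\Pi)BS+\hat\Pi R(I-\hat\Pi')R^*S+R_0R^*(I-\hat\Pi)S.$$
After multiplication by $I-\Lambda$, each term has norm $\lesssim\varrho^2\eta$. For the first, use $BS=SBS$. For the second, use $R^*S=S'R^*S$ and (7.6). For the third, use (7.9) and (7.6).

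*Step 3: conclusion.* Let $d=\|(I-\Lambda)S\|$. The operator $B$ preserves $\operatorname{ran}S$ and is at least $\rho_-^2$ there, and $\Lambda$ commutes with $\hat B$. Therefore
$$\rho_-^2d\le\|(I-\Lambda)BS\|\le\rho_-^2d/2+C(\varrho^2\eta+\varrho\delta+\chi).$$
A unit vector $U\in\operatorname{ran}S$ lies within $d+C\delta$ of $\hat C^{-1/2}\Lambda U\in\mathcal U$. This proves (7.5). ∎

**Proof of Proposition 6.3.** Condition on the first three samples. For a candidate, let $W$ be its prediction minus $Y^*$, and let $d=\|W\|_2$. Up to a common term, its validation error is the sample mean of $\|W\|^2-2\langle Y-Y^*,W\rangle$.

By Gaussianity, $E\|W\|^4\le3d^4$. The inner product has mean zero and variance at most $d^2E\|Y\|^2$. Put $y^2=E\|Y\|^2(\log n)^4/n$. There are $O((\log n)^3)$ candidates. By Chebyshev's inequality, with probability at least $1-C/\log n$, each of their criteria lies between $d^2/2-2dy$ and $3d^2/2+2dy$.

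If $\hat d$ belongs to the selected candidate, it follows that $\hat d^2/4-4y^2\le2d^2+2y^2$ for every candidate. ∎

**Proof of the upper bounds.** For FPR with $L\asymp n^{p/(r+p)}$, Lemma 6.1(b) and (7.1) give
$$\mathcal E(\hat\beta_{L,L,L})=O_P(L^{-r/p}+L/n)=O_P(n^{-r/(r+p)}).$$
This provides a suitable candidate when $\kappa=p$.

Let $\kappa<p$. Replacing $q$ by $\max(p,q)$ enlarges $\mathcal P$ and preserves $\kappa$, so assume $q\ge p$. Since $q<p+2b$, (2.1) forces $q<p+2\gamma$. Thus
$$1\le\kappa,\qquad p-b\le\kappa,\qquad p+q-2b\le2\kappa,\qquad q<\gamma+\tfrac{p+q}2\le r+\kappa. \tag{7.10}$$

Fix $\nu\in(r/a,\kappa)$. Write $[x]_2$ for the smallest power of two not below $x$, and let $M_*=[n^{1/(r+\kappa)}]_2$. For dyadic $M\le M_*$, put
$$L_M=[M^p(M_*/M)^\nu]_2,\qquad J_M=[M^q(M_*/M)^\nu]_2 .$$
These are nondecreasing in $M$. Take $L=L_{M_*}$, $J=J_{M_*}$ and $K=[C_1M_*]_2$. By (7.10), this triple is admissible for large $n$.

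For $M=2^{-j}M_*$, the pair $(L_M,J_M)$ occurs in step (i) with $1+l+l'\le3+2qj$. Since $\sup_j2^{-j}(3+2qj)^3<\infty$, its rank is at least $\min(L_M,C_0M)$ if $C_1$ is large. Moreover $L_M\ge M_*^\nu$. Hence, with probability tending to one, Lemma 6.2 applies to all these pairs at once.

Write $x=M/M_*$. By that lemma, (7.2) and (7.10),
$$\begin{aligned}\|(I-\Pi_{\mathcal W})S_MY^*\|_2^2&\lesssim M^{-r}x^{a\nu}+\frac{M^{q-r}}n+\frac{M^{p-b}x^{-\nu}}n+\frac{M^{\gamma-b+p+q}x^{-2\nu}}{n^2}\\&\lesssim\psi_n\big(x^{a\nu-r}+x^\kappa+x^{\kappa-\nu}+x^{r+2\kappa-2\nu}\big).\end{aligned}$$
All four exponents are positive, so the square roots are summable over dyadic $x\le1$. The components with $m\ge2M_*$ have total squared norm $\lesssim M_*^{-r}\asymp\psi_n$. Hence $\|(I-\Pi_{\mathcal W})Y^*\|_2^2\lesssim\psi_n$.

Also $\dim\mathcal W/n\lesssim M_*/n\lesssim\psi_n$, so (7.1) gives $\mathcal E(\hat\beta_{L,J,K})=O_P(\psi_n)$. Proposition 6.3 now yields the upper bound of Theorem 3.1.

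For estimation of $\beta$, consider either of the nonrandom choices above. Its prediction loss is $O_P(L^{-r/p})$, and $Q_L\hat\beta_{L,J,K}=\hat\beta_{L,J,K}$. By Lemma 6.1(c),
$$\|(I-Q_L)\beta\|^2\lesssim L^{\alpha-r/p}.$$
By Lemma 6.1(a), the squared prediction norm of $(I-Q_L)\beta$ is $\lesssim L^{-r/p}$. That of $\hat\beta_{L,J,K}-Q_L\beta$ is therefore $O_P(L^{-r/p})$. The other inequality in (a) gives $\|\hat\beta_{L,J,K}-Q_L\beta\|^2=O_P(L^{\alpha-r/p})$. Substituting the values of $L$ proves the remaining upper bounds. ∎

**Proof of the lower bounds in Theorems 3.1 and 3.2.** Fix the eigenfunctions and take $\lambda_{Xj}=j^{-\alpha}$ and $\lambda_{Yj}=j^{-\alpha'}$. A Gaussian law is then specified by $R$. The *base law* has
$$\rho_m=m^{-\gamma/2}/4,\qquad U_m=\xi_{2\lceil m^p\rceil},\qquad V_m=\zeta_{2\lceil m^q\rceil}.$$
It satisfies (A2) because $b\le q\alpha'-1$. In this law and in both families below, $U_m$ and $V_m$ involve only the first $O(m^p)$ and $O(m^q)$ scores. This implies (A3) for large $A$.

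If two such laws have $\|R\|,\|\tilde R\|\le1/2$ and differ on finitely many scores, the Gaussian formula bounds their divergence per observation by $C\|R-\tilde R\|_{\mathrm{HS}}^2$.

For a large integer $M$, put $\tau=M^{-b/2}$. Each family will have a set $\mathcal I$ of $D$ indices, all at least $M^p$, such that
$$E(\xi_j\zeta_1)=\omega_j\rho_M\tau D^{-1/2},\qquad j\in\mathcal I,\quad\omega\in\{-1,1\}^{\mathcal I}. \tag{7.11}$$
An estimator $\tilde\beta$ estimates these numbers by $\tilde c_j=\lambda_{Xj}^{1/2}\langle\tilde\beta,\theta_j\otimes\varphi_1\rangle$. If more than $D/4$ signs are wrong, their total squared error is at least $\rho_M^2\tau^2/4$. In that case
$$\mathcal E(\tilde\beta)\gtrsim M^{-r},\qquad\|\tilde\beta-\beta\|^2\gtrsim M^{p\alpha-r}. \tag{7.12}$$
It suffices to verify the hypothesis of (F3) for $M=\lceil C_2n^{1/(r+\kappa)}\rceil$, with $C_2$ large.

*Case $\kappa=1$.* Let $D=M$ and $\mathcal I=\{2\lceil m^p\rceil:M\le m<2M\}$. Add the correlations (7.11) to the base law. The affected block of $R$ becomes
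$$\big[\operatorname{diag}(\rho_M,\dots,\rho_{2M-1}),\ \ \rho_M\tau D^{-1/2}\omega\big].$$
Its $M$ singular values lie in $[\rho_{2M},\sqrt2\rho_M]$. The projection of $\zeta_1$ onto its row space has squared norm at most $\rho_M^2\tau^2/\rho_{2M}^2=2^\gamma M^{-b}$. Hence the squared loadings of the block sum to $O(M^{-b})$, and (A2) holds.

The divergence of the sample from the base law is $\lesssim nM^{-r}$. This is at most $D/32$ for large $C_2$.

*Case $\kappa>1$.* Let $D=\lceil M^p\rceil$ and $D'=\lceil M^q\rceil$. Let $\mathcal I$ and $\mathcal I'$ be the odd integers in $(2D,4D]$ and $(2D',4D']$. For sign vectors $\omega$ and $\sigma$, replace the $M$th pair of the base law by
$$U^\omega=D^{-1/2}\sum_{j\in\mathcal I}\omega_j\xi_j,\qquad V^\sigma=\tau\zeta_1+\Big(\frac{1-\tau^2}{D'}\Big)^{1/2}\sum_{j\in\mathcal I'}\sigma_j\zeta_j. \tag{7.13}$$
Orthonormality is preserved, and the new loading has squared norm at most $2M^{-b}$. These laws belong to $\mathcal P$ and satisfy (7.11).

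Let $P_{\omega,\sigma}$ be the law of the sample, and let $P_\omega$ be its average over $\sigma$. Let $P_0$ be the law of the sample when the $M$th component is deleted. By Mehler's expansion of the bivariate normal density,
$$\int\frac{dP_{\omega,\sigma}}{dP_0}\,\frac{dP_{\omega,\sigma'}}{dP_0}\,dP_0=\big\{1-\rho_M^2E(V^\sigma V^{\sigma'})\big\}^{-4n}\le\exp\{8n\rho_M^2(\tau^2+|w|)\},$$
where $w=\langle\sigma,\sigma'\rangle/D'$. For independent uniform signs and $z\ge0$,
$$Ee^{z|w|}\le\min\{e^z,\,2e^{z^2/(2D')}\}.$$
The divergence is at most the logarithm of the second moment of the likelihood ratio. Therefore
$$\mathrm{KL}(P_\omega,P_0)\lesssim1+nM^{-r}+\min\{nM^{-\gamma},\ n^2M^{-2\gamma-q}\}.$$

We have $n\le C_2^{-(r+\kappa)}M^{r+\kappa}$. Thus the three terms involving $n$ are at most small multiples of $M^\kappa$, $M^{b+\kappa}$ and $M^{2b+2\kappa-q}$. Now $\kappa\le p$. Since $\kappa>1$, either $b+\kappa\le p$ or $2b+2\kappa-q\le p$. Hence the divergence is at most $D/32$ for large $C_2$ and $n$.

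By (F3), (7.12) has probability at least $1/2$ under some $P_\omega$, and therefore under some $P_{\omega,\sigma}$. ∎

**Proof of Theorem 3.3.** The upper bounds were proved above. Use the family (7.13) with $M=\lceil C_2n^{1/(r+p)}\rceil$.

Let $\tilde\beta$ be linear. Obtain $Y^-$ from $Y$ by reversing the signs of the scores in $\mathcal I'$, and put $Y^\circ=(Y+Y^-)/2$. Passing to $Y^-$ replaces $\sigma$ by $-\sigma$ and preserves (7.11).

The data $(X,Y^\circ)$ do not contain the scores in $\mathcal I'$. Their divergence from the corresponding marginal of $P_0$ is
$$-2n\log(1-\rho_M^2\tau^2)\lesssim nM^{-r},$$
which is at most $D/32$ for large $C_2$. By (F3), for some $\omega$, the vector $\tilde c$ computed from the $Y_i^\circ$ has squared error at least $\rho_M^2\tau^2/4$ with probability at least $1/2$.

By linearity, this vector is the average of those computed from the $Y_i$ and from the $Y_i^-$. One of these two has at least as large an error. Hence (7.12) has probability at least $1/4$ under $P_{\omega,\sigma}$ or under $P_{\omega,-\sigma}$.

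Now let $\tilde\beta$ have the single resolution $L$. If $L\le M^p$, then $U^\omega$ is orthogonal to all the scores used, and $\mathcal E(\tilde\beta)\ge\rho_M^2\tau^2\gtrsim M^{-r}$.

If $L>M^p$, let $D$ now be the number of odd $j\le L$, and let $h^2=c/(n+D)$. In the base law, replace $U_1=\xi_2$ by
$$(1-Dh^2)^{1/2}\xi_2+h\sum_{j\le L,\ j\text{ odd}}\omega_j\xi_j .$$
The divergence from the base law is $\lesssim nDh^2$, which is at most $D/32$ for small $c$. By (F3), under one of these laws the coefficients of $\xi_1,\dots,\xi_L$ are estimated with squared error $\gtrsim Dh^2\gtrsim n^{-r/(r+p)}$, with probability at least $1/2$.

Each of these laws arises from the base law by an orthogonal transformation of the first $L$ scores. By invariance, the squared error has the same distribution under the base law, which belongs to $\mathcal P$.

Finally, (1.3) shows that $\kappa=p$ exactly when $p=1$ or $q\ge p+2b$. ∎

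## References

Anderson, T.W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.* **22** 327–351.

Breiman, L. and Friedman, J.H. (1997). Predicting multivariate responses in multiple linear regression. *J. Roy. Statist. Soc. Ser. B* **59** 3–54.

Cai, T.T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* **107** 1201–1216.

Cai, T.T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* **46** 60–89.

Crambes, C. and Mas, A. (2013). Asymptotics of prediction in functional linear regression with functional outputs. *Bernoulli* **19** 2627–2651.

Donoho, D.L. and Johnstone, I.M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

Hall, P. and Horowitz, J.L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* **35** 70–91.

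He, G., Müller, H.-G., Wang, J.-L. and Yang, W. (2010). Functional linear regression via canonical analysis. *Bernoulli* **16** 705–729.

Imaizumi, M. and Kato, K. (2018). PCA-based estimation for functional linear regression with functional responses. *J. Multivariate Anal.* **163** 15–36.

Jin, J., Lu, Y., Blanchet, J. and Ying, L. (2023). Minimax optimal kernel operator learning via multilevel training. *International Conference on Learning Representations*.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* **23** 110–133.

Lian, H. (2015). Minimax prediction for functional linear regression with functional responses in reproducing kernel Hilbert spaces. *J. Multivariate Anal.* **140** 395–402.

Ma, Z. and Li, X. (2020). Subspace perspective on canonical correlation analysis: Dimension reduction and minimax rates. *Bernoulli* **26** 432–470.

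Otto, S. and Winter, L. (2025). Estimation and inference in dynamic function-on-function linear regression. arXiv:2503.12611.

Reiß, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.* **48** 1098–1123.

Sun, X., Du, P., Wang, X. and Ma, P. (2018). Optimal penalized function-on-function regression under a reproducing kernel Hilbert space framework. *J. Amer. Statist. Assoc.* **113** 1601–1611.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional linear regression analysis for longitudinal data. *Ann. Statist.* **33** 2873–2903.
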